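# Smoothed Analysis of Multi-way Dynamic Matching: A Cube-Root Law for Regret at All Times

Claude

*Autonomous unpublished manuscript*

We study dynamic multi-way matching with $n$ agent types, i.i.d. arrivals and bounded rewards. Existing policies have constant regret at all times whenever the arrival rates have a positive general position gap, which holds for almost every arrival vector. We ask how large the regret is for a typical arrival vector once the size of the network is taken into account. Suppose each rate carries independent relative noise of order $1/\phi$. We give one policy, which knows neither the rates, nor $\phi$, nor the horizon $T$, whose expected regret on every network is $O\big(((n+\log T)\,n\phi T)^{1/3}\big)$. In the worst case over networks and noise laws, this is optimal up to a factor $O(\log^2T)$ when $n\gtrsim\log^4T$ and $T\gtrsim n\phi^2\log^7T$. The lower bound uses matches of at most three agents, rewards only the number of agents matched, and applies to clairvoyant policies. It yields networks on which every policy has all-time regret $2^{\Omega(n^{1/4})}$ for 99% of all arrival vectors. In contrast, if no type is extremely rare, the gap is inverse-polynomial with high probability when matches are two-way, or when there are polynomially many matches and their rewards are also perturbed.

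## 1. Introduction

In a dynamic matching market, agents arrive one at a time and wait until a planner places them in a feasible group. Matching early earns a reward now, while waiting may allow a better match later. The regret *at all times* measures how well a policy resolves this conflict. It compares the policy, at every time, with the best matching of the agents who have arrived so far.

The central result of this literature is that the regret can be bounded independently of the horizon $T$ if the arrival rates have a general position gap (GPG) $\epsilon>0$. With known rates the bound scales as $1/\epsilon$ (Kerimov et al., 2024; Gupta, 2024). Wei et al. (2023) obtain $1/\epsilon^2$ with unknown rates, and $\sqrt T$ with known rates and no gap. The GPG assumption is usually justified by genericity: an arbitrarily small random perturbation of the rates makes $\epsilon$ positive.

Genericity says nothing about the size of $\epsilon$. It therefore leaves open what these results mean for a market with many types. Is the constant moderate for typical arrival rates? If it is not, can a policy improve on $\sqrt T$ before the constant bound takes effect? We answer both questions in a smoothed model. The network and nominal rates are arbitrary, and each rate is perturbed by a random relative amount of order $1/\phi$. The uniform distribution on the simplex is a special case with $\phi=1$.

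Our first result is a parameter-free policy with expected regret $O(n^{2/3}(\phi T)^{1/3})$ on every network, for $T\le e^n$. No gap appears in this bound. The same policy has regret $O(\sqrt{(n+\log T)T})$ for every arrival vector, and $O(\sqrt n\,\epsilon^{-1}\log^2(2/\epsilon))$ when the gap is $\epsilon$.

Our second result shows that the dependence on $n$, $\phi$ and $T$ is optimal up to a factor $O(\log^2T)$, provided $n\gtrsim\log^4T$ and $T\gtrsim n\phi^2\log^7T$. In particular, there are networks with two- and three-way matches on which, for 99% of the simplex, the smallest achievable "constant" regret is $2^{\Omega(n^{1/4})}$. Even for uniformly random rates, no policy has a guarantee $\mathrm{poly}(n)\,T^{\gamma}$ with $\gamma<1/3$ on all such networks.

Our third result gives two settings where the genericity argument holds quantitatively: two-way networks, and networks with polynomially many matches whose rewards are also perturbed. In both, the gap is inverse-polynomial with high probability, as long as the smallest rate is. Two-way and three-way matching thus differ superpolynomially in their typical regret. The difference is not computational, since the lower bound allows unlimited computation and knowledge of the future.

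The starting point is the observation of Wei et al. (2023) that a positive GPG is equivalent to linear growth of the dual objective around its minimizer. We show that, on average over the rates, every network has the estimation error associated with *quadratic* growth. Planning in blocks of length $L$ then loses about $n\phi$ per block and needs an inventory of about $\sqrt{nL}$, which gives the cube root. For the lower bound, we build a network whose fluid solution follows an orbit of the tent map. Its dual objective grows no faster than quadratically, along suitable directions, down to an exponentially small scale.

### 1.1. Related Literature

**Dynamic Matching with Constant Regret.** The model is due to Kerimov et al. (2024). For two-way networks, regret of order $1/\epsilon$ is attained by longest-queue policies (Kerimov et al., 2025) and by static priorities (Kerimov et al., 2026). He et al. (2026) add abandonment. These results treat the gap as a given parameter, and we are not aware of an earlier analysis of all-time regret under random arrival rates. Our policy takes the separation of scheduled from realized matches from Nazari and Stolyar (2019) and Wei et al. (2023), and the empirical dual prices from the latter. One of its two modes is a fractional version of the sum-of-squares rule of Gupta (2024), analyzed by the drift method of Hajek (1982).

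**Curvature and Queueing Tradeoffs.** Under strictly convex costs, a queue of size $Q$ forces a loss of order $Q^{-2}$ per period (Berry and Gallager, 2002; Neely, 2007). The same balance gives cube-root losses in dynamic pricing of queues (Kim and Randhawa, 2018; Varma et al., 2023). Huang and Neely (2009) distinguish locally polyhedral from locally smooth duals. In online allocation, Besbes et al. (2022) and Zhang (2026) relate regret to the regularity of continuous type distributions. In these papers, curvature or regularity is an assumption on the primitives. Our model is a finite linear program, and we derive the curvature in both the upper and the lower bound.

**Smoothed and Parametric Linear Programming.** Smoothed analysis was introduced by Spielman and Teng (2004). Kelner and Spielman (2006) and Bach et al. (2025) leave the constraint matrix unperturbed, as we do. Our treatment of random rewards uses an isolation argument in the style of Beier and Vöcking (2006). Linear programs with exponentially many relevant bases go back to Klee and Minty (1972) and Murty (1980). Our network adapts the idea of approximating a curve by repeated folding (Ben-Tal and Nemirovski, 2001; Yarotsky, 2017). The additional work is to encode the folding with small unweighted matches, make it survive noise in every rate, and turn it into a regret bound for all policies.

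## 2. Model Setup

There are $n$ agent types and $d$ matches. Match $m$ is a nonempty set $\mathcal A(m)\subseteq[n]$, and distinct matches are distinct sets. Its indicator vector $M_m$ is the $m$th column of $M\in\{0,1\}^{n\times d}$. Performing it removes one waiting agent of each type in $\mathcal A(m)$ and earns $r_m$. Every singleton is a match, so agents can be discarded. A network is *$k$-way* if $|\mathcal A(m)|\le k$ for all $m$. We normalize $r_m\in[0,1]$, except in the lower bound, where $r_m\in\{0,2,3\}$. All bounds scale linearly with the rewards.

The system starts empty. One agent arrives in each period, independently of the past, and has type $i$ with probability $\lambda_i$. Let $A(t)$ be the indicator vector of the type arriving in period $t$. Write $N(I)=\sum_{t\in I}A(t)$ and $N(t)=N((0,t])$. If $Y(t)$ counts the matches performed by time $t$, the queue is $q(t)=N(t)-MY(t)\ge0$.

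The symbols $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

### 2.1. Performance Measure

Let $\mathsf R^{*,t}$ be the largest reward of an integer matching of the first $t$ agents. The regret at all times of a policy $\pi$ is

$$\mathrm{Reg}^\pi(\lambda,T)=\max_{t\le T}\ \mathbb E\big[\mathsf R^{*,t}-r^\top Y(t)\big].$$

Here $\lambda$ is fixed. We write $\mathbb E_\lambda$ for an additional average over a random $\lambda$, which is drawn once before the market opens.

### 2.2. Smoothed Arrival Rates

**Definition 1.** Let $\phi\ge1$. A random arrival vector is *$\phi$-smooth* if $\lambda_i=e^{\theta_i}/\sum_je^{\theta_j}$ for a random $\theta\in\mathbb R^n$ satisfying

$$d_{\rm TV}(\theta+se_i,\ \theta)\le\phi|s|\qquad\text{for all } i\in[n],\ s\in\mathbb R.$$

The condition holds if the $\theta_i$ are independent with unimodal densities bounded by $\phi$. There are two main examples.

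1. Arbitrary positive nominal rates are multiplied by independent factors $e^{\zeta_i}$ and renormalized. Each $\zeta_i$ is uniform on an interval of length $1/\phi$, or Gaussian with standard deviation $1/\phi$.
2. The vector $\lambda$ is Dirichlet with all parameters at most $\phi^2$. Indeed, the logarithm of a Gamma$(\alpha)$ variable has a unimodal density with maximum $\alpha^\alpha e^{-\alpha}/\Gamma(\alpha)\le\sqrt\alpha$. In particular, the uniform law on the simplex is $1$-smooth.

## 3. Main Results

### 3.1. Fluid Relaxation and General Position Gap

Let $\mathcal D=\{U\in\mathbb R^n:M^\top U\ge r\}$ be the set of feasible prices. For $b\ge0$, define

$$V(b)=\max\{r^\top x:Mx=b,\ x\ge0\}=\min_{U\in\mathcal D}U^\top b. \tag{1}$$

Feasible prices are nonnegative and remain feasible when truncated at $1$, so the minimum is attained in $[0,1]^n$. The function $V$ is concave, positively homogeneous, superadditive and $1$-Lipschitz in the $\ell_1$ norm. The *reduced cost* of match $m$ at prices $U$ is $U^\top M_m-r_m$.

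Define the fluid regret and the Jensen gap by

$$F(t)=tV(\lambda)-\mathbb E[r^\top Y(t)],\qquad G(t)=tV(\lambda)-\mathbb E[V(N(t))]\ge0.$$

Rounding down a basic solution of (1) loses at most $n\max_m r_m$. Hence

$$F(t)-G(t)-n\max_m r_m\ \le\ \mathbb E\big[\mathsf R^{*,t}-r^\top Y(t)\big]\ \le\ F(t). \tag{2}$$

For $U\in\mathcal D$, let $\mathcal K(U)=\{b\ge0:V(b)=U^\top b\}$. This is the cone generated by the columns with zero reduced cost. We use the dual notion of gap of Wei et al. (2023), stated for the program (1).

**Definition 2.** The GPG $\epsilon(\lambda)$ is the largest radius of a Euclidean ball centered at $\lambda$ that lies in $\mathcal K(U^*)$ for some $U^*\in\mathcal D$.

Note that $\epsilon(\lambda)\le\lambda_{\min}:=\min_i\lambda_i\le1/n$. At every interior point of $\mathcal K(U^*)$, the vector $U^*$ is the unique optimal price.

### 3.2. The Policy

In each period the policy chooses a *plan* $b(t)\in\mathbb R^n_{\ge0}$, a fractional collection of agents that it intends to match. It converts plans into integer scheduled matches, and realizes these when the agents are present.

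Let $\widehat U(t)\in[0,1]^n$ be an optimal price for $N(t)$, selected by a fixed rule. For $\tau=1,2,4,\dots$, *epoch $\tau$* consists of the periods in $(\tau,2\tau]$. Within this epoch, the *loss* of a vector $b\ge0$ is

$$\ell(b)=\widehat U(\tau)^\top b-V(b).$$

The loss is nonnegative, positively homogeneous and subadditive.

Each epoch starts in *projection mode*, which uses only plans with zero loss. If the residual inventory becomes too large, the epoch *overflows* and finishes in *block mode*. For a power of two $L\le\tau$, set

$$\beta_L=\sqrt{L(n+\log2\tau)},\qquad D_L(t)=\sum_{k\ge1:\ kL<t}\ell\big(N(((k-1)L,kL])\big).$$

Let $L(t)$ be the smallest power of two with $D_L(t)\le\beta_L$. It is nondecreasing within the epoch. It is at most $\tau$, because $D_\tau(t)=\ell(N(\tau))=0$.

**Algorithm 1** Dynamic matching with adaptive blocks.

Set $z=0$ and $b(1)=0$. For each epoch $\tau=1,2,4,\dots$:

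1. Reset $p=0$ if $\tau=1$, if $\widehat U(\tau)\ne\widehat U(\tau/2)$, or if the previous epoch overflowed.
2. For each $t\in(\tau,2\tau]$, observe $A(t)$ and do the following.
   - *Planning, if the epoch has not yet overflowed.* Let $b(t)$ be the Euclidean projection of $p+A(t)$ onto $\mathcal K(\widehat U(\tau))$, and set $p\leftarrow p+A(t)-b(t)$. If $\|p\|_2>\tau^{1/3}$, declare an overflow.
   - *Planning, in the periods after an overflow.* With $L=L(t)$ and $k=\lfloor(t-1)/L\rfloor$, let $b(t)=N(((k-1)L,kL])/L$.
   - *Scheduling.* Find a basic optimal solution $x$ of (1) for $z+b(t)$. Schedule $\lfloor x\rfloor$ and set $z\leftarrow M(x-\lfloor x\rfloor)$.
   - *Realization.* Perform outstanding scheduled matches, in any order, until none is possible.

The only inputs of the algorithm are $M$ and $r$.

**Theorem 1.** *For every network with rewards in $[0,1]$ and every $T\ge2$, the policy $\pi$ of Algorithm 1 satisfies the following.*

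*(i) If $\lambda$ is $\phi$-smooth, then*
$$\mathbb E_\lambda\big[\mathrm{Reg}^\pi(\lambda,T)\big]\le C\big((n+\log T)\,n\phi T\big)^{1/3}.$$

*(ii) For every $\lambda$, $\ \mathrm{Reg}^\pi(\lambda,T)\le C\sqrt{(n+\log T)T}$.*

*(iii) If $\epsilon=\epsilon(\lambda)>0$, then $\mathrm{Reg}^\pi(\lambda,T)\le C\sqrt n\,\epsilon^{-1}\log^2(2/\epsilon)$.*

Part (i) is the main guarantee. Parts (ii) and (iii) show that the policy also retains the usual $\sqrt T$ and $1/\epsilon$ scalings, up to logarithms, without knowing the rates.

### 3.3. The Lower Bound

Call a network *unweighted* if singleton matches have reward zero and every other match has reward $|\mathcal A(m)|$. The objective is then the number of agents matched.

**Theorem 2.** *For every $\eta\in(0,1)$ there is a constant $C_\eta$ such that the following holds. For all integers $K\ge1$ and $n\ge C_\eta K^4$, there is an unweighted three-way network with $n$ types and, for each $\phi\ge1$, a $\phi$-smooth Dirichlet law for $\lambda$, which is uniform on the simplex when $\phi=1$. With probability at least $1-\eta$ over $\lambda$, every policy $\pi$ satisfies*

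$$\mathrm{Reg}^\pi(\lambda,T)\ge\frac{(n^2\phi T)^{1/3}}{C_\eta K^2}\qquad\text{for all } T \text{ with }\quad C_\eta K^7\le\frac{T}{n\phi^2}<8^K .$$

*This holds even if $\pi$ knows $\lambda$ and the entire arrival sequence.*

Taking $K=\lfloor\log_8T\rfloor+1$ and combining with Theorem 1(i) determines the smoothed regret.

**Corollary 1.** *Suppose $T\ge2$, $n\ge C\log^4T$ and $T\ge Cn\phi^2\log^7T$. Then*

$$\frac{c\,(n^2\phi T)^{1/3}}{\log^2T}\ \le\ \sup\ \inf_\pi\ \mathbb E_\lambda\big[\mathrm{Reg}^\pi(\lambda,T)\big]\ \le\ C(n^2\phi T)^{1/3},$$

*where the supremum is over networks with $n$ types and rewards in $[0,1]$, and over $\phi$-smooth laws. The bounds hold whether or not policies are told $\lambda$.*

Taking instead $\eta=0.01$, $\phi=1$, $K=\lfloor(n/C_\eta)^{1/4}\rfloor$ and $T=n8^{K-1}$ gives the following.

**Corollary 2.** *For all large $n$, there is an unweighted three-way network with $n$ types on which, for at least 99% of the simplex, every policy has $\sup_T\mathrm{Reg}^\pi(\lambda,T)\ge2^{cn^{1/4}}$.*

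The same choice rules out any bound $\mathrm{poly}(n)\,T^\gamma$ with $\gamma<1/3$. By Theorem 1(iii), these arrival vectors have $\epsilon(\lambda)\le2^{-\Omega(n^{1/4})}$. Some upper limit on $T$ in Theorem 2 is necessary, because a fixed network has bounded regret for almost every $\lambda$.

### 3.4. When the Gap Is Polynomial

Corollary 2 needs both three-way matches and unperturbed rewards.

**Theorem 3.** *Let $\lambda$ be $\phi$-smooth, and let $a,s\in(0,1]$.*

*(i) On every two-way network,*
$$\mathbb P\{\epsilon(\lambda)<s,\ \lambda_{\min}\ge a\}\le30\,n^{5/2}\phi s/a .$$
*If $\lambda_{\min}\ge a$ almost surely, then Algorithm 1 has $\mathbb E_\lambda[\mathrm{Reg}^\pi(\lambda,T)]\le Cn^3\phi a^{-1}\log^3T$ for $T\ge2$.*

*(ii) On any network, suppose all $d$ rewards are independent of each other and of $\lambda$, with densities on $[0,1]$ bounded by $\psi$. Then*
$$\mathbb P\{\epsilon(\lambda)<s,\ \lambda_{\min}\ge a\}\le C\big(n^{3/2}d\,\phi\psi s/a\big)^{1/2}.$$

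The uniform law satisfies $\mathbb P\{\lambda_{\min}<a\}\le n^2a$. Theorems 1(iii) and 3(i) therefore give, on every two-way network, regret at most $Cn^5\log^2(2n)$ at all times for 99% of the simplex. We have not optimized this polynomial.

Theorem 1 is proved in Section 4, Theorem 2 in Section 5, and Theorem 3 in Appendix A.

## 4. Analysis of the Policy

We first bound the average error of the empirical prices. We then express the regret through the losses and inventories of the plans, and bound these in each mode.

### 4.1. Average Error of the Empirical Prices

**Lemma 1.** *The vector $\theta$ in Definition 1 has a density. For every Lipschitz function $f:\mathbb R^n\to[0,1]$ and every $i$, we have $|\mathbb E_\lambda[\partial_if(\theta)]|\le\phi$.*

*Proof.* Add to $\theta$ an independent uniform vector in $[0,s]^n$. The resulting law has a density, and it is within $n\phi s$ of the law of $\theta$ in total variation. Letting $s\to0$ shows that null sets have probability zero.

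Next, $|\mathbb E_\lambda[f(\theta+se_i)-f(\theta)]|\le\phi|s|$. Divide by $s$ and apply dominated convergence. Q.E.D.

Define $H(t)=\mathbb E[t\,\widehat U(t)^\top\lambda-V(N(t))]$. Then

$$H(t)=G(t)+t\,\mathbb E\big[\widehat U(t)^\top\lambda-V(\lambda)\big], \tag{3}$$

and both terms on the right are nonnegative. The next proof uses the classical score identity, in the same way as the score attack of Cai et al. (2023).

**Proposition 1.** *If $\lambda$ is $\phi$-smooth, then $\mathbb E_\lambda[G(t)]\le\mathbb E_\lambda[H(t)]\le n\phi$ for every $t\ge1$.*

*Proof.* Let $f_i(\theta)=\mathbb E[\widehat U_i(t)]\in[0,1]$. The derivative of the multinomial log-likelihood of $N(t)$ with respect to $\theta_j$ is $N_j(t)-t\lambda_j$. Hence $f_i$ is Lipschitz, and

$$\partial_if_i(\theta)=\mathbb E\big[(N_i(t)-t\lambda_i)\,\widehat U_i(t)\big].$$

Since $V(N(t))=\widehat U(t)^\top N(t)$, we get $H(t)=-\sum_i\partial_if_i(\theta)$. Now apply Lemma 1 to each term. Q.E.D.

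### 4.2. Rewards of Scheduled and Realized Matches

For an interval $I$, let $\delta(I)=\sum_{s\in I}(b(s)-A(s))$.

**Lemma 2.** *On every sample path, $r^\top Y(t)\ge\sum_{s\le t}V(b(s))-\|\delta((0,t])\|_1-n$.*

*Proof.* Let $X(t)$ count the matches scheduled by time $t$, and let $z(t)$ be the value of $z$ after period $t$. If $x$ is the solution used in period $t$, then $x-\lfloor x\rfloor$ is optimal for $z(t)$, since otherwise $x$ could be improved. It has at most $n$ nonzero entries, so $V(z(t))\le n$. Moreover,

$$r^\top\lfloor x\rfloor+V(z(t))=V(z(t-1)+b(t))\ge V(z(t-1))+V(b(t)).$$

Summing over periods gives $r^\top X(t)\ge\sum_{s\le t}V(b(s))-n$. We also have $MX(t)\le\sum_{s\le t}b(s)$.

The remaining step follows Proposition 3 of Wei et al. (2023). Every outstanding match contains a type $i$ with $q_i(t)=0$. The number of outstanding matches containing such a type is

$$(M(X(t)-Y(t)))_i=(MX(t)-N(t))_i\le|\delta_i((0,t])|.$$

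Thus at most $\|\delta((0,t])\|_1$ matches are outstanding, and each has reward at most one. Q.E.D.

Partition the periods $2,\dots,t$ into segments of two kinds. A *run* is a maximal interval in projection mode during which $p$ is not reset; it may span several epochs. A *block segment* is the part of one epoch spent in block mode. The price is constant on each segment. Define

$$\mathrm{cost}(I)=2\|\delta(I)\|_1+\sum_{s\in I}\ell(b(s)).$$

**Proposition 2.** *For every $\lambda$ and $t$, we have $F(t)\le n+2+\mathbb E\big[\sum_I\mathrm{cost}(I)\big]$.*

*Proof.* Let $U(s)$ be the price in force in period $s\ge2$. Then

$$V(b(s))=U(s)^\top A(s)+U(s)^\top(b(s)-A(s))-\ell(b(s)).$$

The price is determined before $A(s)$, so $\mathbb E[U(s)^\top A(s)]=\mathbb E[U(s)^\top\lambda]\ge V(\lambda)$. Over a segment $I$, the second term sums to at least $-\|\delta(I)\|_1$. Finally, $\|\delta((0,t])\|_1\le1+\sum_I\|\delta(I)\|_1$ and $V(\lambda)\le1$. The claim follows from Lemma 2. Q.E.D.

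A run has zero loss, and $-\delta(I)$ is the value of $p$ at its end. Since $0\in\mathcal K(U)$, the norm $\|p\|_2$ increases by at most one per period. A run ending in epoch $\tau$ therefore satisfies

$$\mathrm{cost}(I)\le2\sqrt n\,\|p\|_2\le4\sqrt n\,\tau^{1/3}. \tag{4}$$

At most one run ends in each epoch.

### 4.3. Cost of Block Mode

Let $\Gamma_\tau$ be the largest cost of an initial part of the block segment of epoch $\tau$, or zero if there is no such segment. Plans in block mode are probability vectors, so $\Gamma_\tau\le5\tau$. Write $D_L=D_L(2\tau+1)$ for the total loss of all blocks of length $L$ in $(0,2\tau]$.

**Proposition 3.** *For every $\lambda$, every epoch $\tau$ and every power of two $L\le\tau$,*

$$\mathbb E[\Gamma_\tau]\le C\min\{\beta_\tau,\ \beta_L+\mathbb E[D_L]\},\qquad \mathbb E[D_L]\le H(\tau)+\frac{2\tau}{L}H(L).$$

*Proof.* Let $S(t)=N(t)-t\lambda$. An increment of $S$ over $k$ periods has expected $\ell_1$ norm at most $\sqrt{nk}$. By McDiarmid's inequality, the norm exceeds $\sqrt{nk}+\sqrt{10k\log2\tau}$ with probability at most $(2\tau)^{-5}$. So, except with probability $(2\tau)^{-3}$,

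$$\|S(t)-S(u)\|_1\le5\beta_{L'}\quad\text{for all } L' \text{ and all } 0\le u\le t\le2\tau\text{ with }t-u\le2L'. \tag{5}$$

The exceptional event contributes at most one to $\mathbb E[\Gamma_\tau]$. Assume (5) from now on.

Consider an interval $(t_1,t_2]$ in block mode on which $L(t)=L'$. Each block is used in at most $L'$ periods, and each use incurs a $1/L'$ fraction of its loss. The total loss on the interval is thus at most $D_{L'}(t_2)\le\beta_{L'}$.

To bound the inventory, let $\bar S$ interpolate $S$ linearly between multiples of $L'$. Then $b(t)-\lambda=\bar S(t-L')-\bar S(t-L'-1)$, and so

$$\delta((t_1,t_2])=\big[\bar S(t_2-L')-S(t_2)\big]-\big[\bar S(t_1-L')-S(t_1)\big].$$

Each bracket is a convex combination of differences covered by (5). Hence $\|\delta((t_1,t_2])\|_1\le10\beta_{L'}$.

Since $L(t)$ is nondecreasing, each block length occupies a single interval. Summing over powers of two gives $\Gamma_\tau\le C\beta_{\bar L}$, where $\bar L=L(2\tau)\le\tau$. If $\bar L>L$, then minimality of $\bar L$ and subadditivity of $\ell$ give

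$$\beta_{\bar L}=\sqrt2\,\beta_{\bar L/2}<\sqrt2\,D_{\bar L/2}\le\sqrt2\,D_L .$$

This proves the first claim.

For the second claim, arrivals after time $\tau$ are independent of $\widehat U(\tau)$. Therefore

$$\mathbb E[D_L]=\mathbb E[V(N(\tau))]+\tau\,\mathbb E[\widehat U(\tau)^\top\lambda]-2\tau V(\lambda)+\frac{2\tau}{L}G(L).$$

Now use $\mathbb E[V(N(\tau))]\le\tau V(\lambda)$ and (3). Q.E.D.

### 4.4. Inventory in Projection Mode

Suppose $\epsilon=\epsilon(\lambda)>0$, with optimal price $U^*$. If period $t$ is in projection mode with price $U^*$, let $P(t)$ be the value of $\|p\|_2$ at the end of that period. Otherwise let $P(t)=0$.

**Lemma 3.** *For every $t$, $\ \mathbb E[e^{\epsilon P(t)/2}]\le C/\epsilon^2$.*

*Proof.* Condition on the past, and suppose period $t$ is in projection mode with price $U^*$. The vector $p$ at its start satisfies $\|p\|_2\le P(t-1)$. It is zero or the residual of a projection onto $\mathcal K(U^*)$, so it lies in the polar cone. Definition 2 then gives $p^\top\lambda\le-\epsilon\|p\|_2$.

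If $\|p\|_2\ge1/\epsilon$, then

$$P(t)\le\|p+A(t)\|_2\le\|p\|_2+\frac{p^\top A(t)}{\|p\|_2}+\frac\epsilon2 .$$

The middle term lies in $[-1,1]$ and has mean at most $-\epsilon$. By Hoeffding's lemma, the conditional mean of $e^{\epsilon P(t)/2}$ is at most $e^{-\epsilon^2/8}e^{\epsilon P(t-1)/2}$.

In every other case, $P(t)\le2/\epsilon$. Hence

$$\mathbb E[e^{\epsilon P(t)/2}]\le e^{-\epsilon^2/8}\,\mathbb E[e^{\epsilon P(t-1)/2}]+e .$$

Iterating proves the lemma. Q.E.D.

### 4.5. Proof of Theorem 1

*Parts (i) and (ii).* By (2), (4) and Proposition 2,

$$\mathrm{Reg}^\pi(\lambda,T)\le n+2+\sum_{\tau<T}\big(4\sqrt n\,\tau^{1/3}+\mathbb E[\Gamma_\tau]\big), \tag{6}$$

where $\tau$ ranges over powers of two. If $T<n$, both parts follow from the trivial bound $T$. Otherwise, the term $n+2$ is absorbed by the claimed bounds. Part (ii) then follows from $\mathbb E[\Gamma_\tau]\le C\beta_\tau$.

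For part (i), Propositions 1 and 3 give

$$\mathbb E_\lambda\mathbb E[\Gamma_\tau]\le C\min\{\beta_\tau,\ \beta_L+n\phi\tau/L\}.$$

Put $L^*=(n\phi\tau)^{2/3}(n+\log2\tau)^{-1/3}$, which exceeds $1/2$. If $L^*\ge\tau$, use the first term of the minimum. Otherwise, take a power of two $L\in[L^*,2L^*)$ in the second term. Both cases give the bound $C((n+\log2\tau)\,n\phi\tau)^{1/3}$. Summing in (6) proves (i).

*Part (iii).* We use the following inequality from Appendix C.4 of Wei et al. (2023):

$$\mathbb P\{\|N(t)/t-\lambda\|_2\ge\epsilon\}\le2e^{-t\epsilon^2/8}. \tag{7}$$

Let $\Lambda=\log(2/\epsilon)$, and let $\tau_0$ be the least power of two above $(44\Lambda/\epsilon)^3$. Call epoch $\tau$ *bad* if $\widehat U(\tau)\ne U^*$ or the epoch overflows. For $\tau\ge\tau_0$, Lemma 3 and (7) give

$$\mathbb P\{\tau\text{ is bad}\}\le2e^{-\tau\epsilon^2/8}+C\tau\epsilon^{-2}e^{-\epsilon\tau^{1/3}/2}\le C\tau^{-2}. \tag{8}$$

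To check the last step, put $y=\epsilon\tau^{1/3}\ge44\Lambda$. Then $\tau\epsilon^2\ge4y$ and $\tau^3\epsilon^{-2}e^{-y/2}=y^9\epsilon^{-11}e^{-y/2}\le C$.

Fix $t$, and consider first the runs in Proposition 2. By (4), the runs ending in epochs $\tau<\tau_0$ cost at most $C\sqrt n\,\Lambda/\epsilon$ in total. A run that contains period $t$ and has price $U^*$ costs at most $2\sqrt n\,P(t)$. By Lemma 3 and Jensen's inequality, this has mean at most $C\sqrt n\,\Lambda/\epsilon$. Any other run can end in an epoch $\tau\ge\tau_0$ only if $\tau$ or $2\tau$ is bad. By (4) and (8), these runs contribute at most $C\sqrt n$.

Next consider the block segments. Epochs $\tau\ge\tau_0$ contribute at most $\sum_\tau5\tau\cdot C\tau^{-2}\le C$. There are at most $C\Lambda$ earlier epochs. Let $L_0$ be the least power of two above $8\epsilon^{-2}\log\tau_0$.

Suppose $L_0\le\tau<\tau_0$. A block of length $L_0$ has loss at most $L_0$. Its loss is zero if $\widehat U(\tau)=U^*$ and its arrival vector lies in $\mathcal K(U^*)$. Thus (7) gives $\mathbb E[D_{L_0}]\le8\tau e^{-L_0\epsilon^2/8}\le8$. If instead $\tau<L_0$, we use the term $\beta_\tau$ in Proposition 3. In both cases,

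$$\mathbb E[\Gamma_\tau]\le C\sqrt{L_0(n+\Lambda)}\le C\sqrt n\,\Lambda/\epsilon .$$

Adding all contributions and using $n\le1/\epsilon$ proves (iii). Q.E.D.

## 5. Analysis of the Lower Bound

The network consists of disjoint copies of a gadget. We solve the fluid problem of a gadget explicitly, and find pairs of prices at distance of order $\rho$ that are suboptimal by only order $\rho^2$. We then show that such pairs force either long queues or a loss in every time window.

### 5.1. The Network

Let $\Delta$ be a large even integer that depends only on $\eta$. Put $R=\Delta^4K^2$ and $R'=\Delta^6K^4$. A gadget is described by formal variables

$$v_0,\dots,v_K,\qquad s_1,\dots,s_K,\qquad u_0,\dots,u_{2K+1}.$$

We abbreviate $a_k=u_{2k+1}$. Each variable $z$ has two *classes* of agent types, $z^+$ and $z^-$, with the following sizes.

| Class | Number of types |
|---|---|
| $v_0^+$ and $v_0^-$ (the *main* classes) | $R'$ each |
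| $v_k^+$, for $1\le k\le K$ | $33R$ |
| $u_0^-$ | $37R$ |
| every other class | $32R$ |

We read a linear form as a list of classes. For example, $2s_k-v_{k-1}$ is the list $(s_k^+,s_k^+,v_{k-1}^-)$. The gadget has the lists $(z^+,z^-)$ for all variables $z$, together with

$$\begin{aligned}
&2s_k+v_{k-1},\quad 2s_k-v_{k-1},\quad \pm(v_k+a_k-s_k) &&(1\le k\le K),\\
&\pm(2u_j-u_{j-1}) &&(1\le j\le2K+1),\\
&\pm2v_K .
\end{aligned} \tag{9}$$

Every set of distinct types that fills a list is a match, with reward equal to its size. Singleton matches have reward zero.

Given numerical values $z\in[-1,1]$ for the variables, assign the price $1\pm z$ to every type in class $z^\pm$. The pairs $(z^+,z^-)$ then have zero reduced cost. The reduced cost of a match from (9) is the value of its form. So these prices are feasible exactly when all the forms in (9) are nonnegative.

A gadget has $n_0$ types, where $2R'\le n_0\le CR'$. The network consists of $J=\lfloor n/n_0\rfloor\ge1$ gadgets, and the remaining types are isolated.

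Give the types independent weights $w_i$, distributed as Gamma$(\phi^2)$ in main classes and Gamma$(\phi)$ elsewhere. Let $W=\sum_iw_i$ and $\lambda=w/W$. This law is $\phi$-smooth, and it is uniform when $\phi=1$.

### 5.2. The Fluid Solution

Fix a gadget, and measure weights and flows in units of $\mu=R\phi$. Let $\xi(z)$ be the weight of $z^+$ minus the weight of $z^-$. Its mean is $1$ for $v_1,\dots,v_K$, is $-5$ for $u_0$, and is zero for all other variables. Define

$$f_1=\xi(v_0),\qquad f_{k+1}=\xi(v_k)+\xi(s_k)-2|f_k|\quad(1\le k\le K). \tag{10}$$

This is a noisy orbit of the tent map $f\mapsto1-2|f|$.

Split every class into two halves with equally many types. Call the gadget *good* if the weight of every half is within $1/4$ of its mean, and $|f_k|\le1$ for all $k\le K+1$.

**Lemma 4.** *A gadget is good with probability at least $1-C/\Delta$.*

*Proof.* The weight of a main half has variance $1/(2\Delta^2)$. Each of the $O(K)$ other halves has variance at most $19/R$. By Chebyshev's inequality, the condition on the halves fails with probability at most $C/\Delta^2$. This condition implies $|f_1|\le1$.

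For $\alpha\ge2$, the Gamma$(\alpha)$ density is at most $\alpha^{-1/2}$. Hence $f_1$ has density at most $\mu/\sqrt{R'\phi^2}=\Delta$. If $f_k$ has density at most $\Delta$, then so does $2|f_k|$. The variable $\kappa_k=\xi(v_k)+\xi(s_k)$ is independent of $f_k$. By induction, every $f_k$ has density at most $\Delta$.

If $|f_k|\le1<|f_{k+1}|$, then $1-2|f_k|$ lies in $[-1,1]$, within distance $|\kappa_k-1|$ of an endpoint. This has probability at most

$$2\Delta\,\mathbb E|\kappa_k-1|\le2\Delta\sqrt{129/R}\le\frac{C}{\Delta K}.$$

A union bound over $k$ completes the proof. Q.E.D.

For a sign vector $\sigma\in\{\pm1\}^K$, let $U^\sigma$ be the prices given by

$$u_j=2^{-j},\qquad v_K=0,\qquad s_k=v_k+a_k,\qquad v_{k-1}=-2\sigma_ks_k\quad(k=K,\dots,1). \tag{11}$$

Here $a_k=4^{-k}/2$. Backward induction gives $|v_k|\le a_k$ and $0\le s_k\le2a_k$. Every form in (9) vanishes, except for $2s_k-\sigma_kv_{k-1}=4s_k\ge0$. So $U^\sigma$ is feasible. It is at least $1/2$ on the classes $v_k^\pm$ and $s_k^\pm$, and it is zero on $u_0^-$.

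Let $\sigma_k^*$ be the sign of $f_k$, with the sign of zero taken as $+1$.

**Lemma 5.** *In a good gadget, $U^{\sigma^*}$ is an optimal price. If $\sigma$ agrees with $\sigma^*$ in its first $k$ coordinates, then*

$$(U^\sigma-U^{\sigma^*})^\top\lambda\le2\cdot4^{-k}\mu/W,$$

*where the inner product is over the types of the gadget.*

*Proof.* We construct a fractional matching that uses all the weight. A negative flow on a form means a positive flow on its negation. Send:

- flow $|f_k|$ on $2s_k+\sigma_k^*v_{k-1}$;
- flow $g_k=2|f_k|-\xi(s_k)$ on $v_k+a_k-s_k$;
- flow $f_{K+1}/2$ on $2v_K$;
- flow $y_j=(\xi(u_j)+y_{j+1}-\tilde g_j)/2$ on $2u_j-u_{j-1}$, for $j=2K+1,\dots,1$;
- flow $y_0=-\xi(u_0)-y_1$ on the singleton matches of $u_0^-$.

Here $y_{2K+2}=0$, $\tilde g_{2k+1}=g_k$ for $k\ge1$, and all other $\tilde g_j$ are zero. By these definitions and (10), the use of $z^+$ minus the use of $z^-$ equals $\xi(z)$ for every variable $z$.

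In a good gadget, each $\xi(z)$ is within $1$ of its mean. Therefore $|g_k|\le3$, $|y_j|\le4$ for $j\ge1$, and $0\le y_0\le10$. The total use is at most $1$ for a main class and at most $15$ for any other class. In both cases, this is less than the weight of either half.

To obtain flows on actual matches, fill each position of a list from the first half of its class. The exception is the second occurrence of a repeated class, which is filled from the second half. Within halves, choose types independently in proportion to their weights. The types in each match are then distinct, and no type is overused. The unused weights of $z^+$ and $z^-$ have equal totals, so the pairs $(z^+,z^-)$ absorb them exactly.

Every match used has zero reduced cost under $U^{\sigma^*}$, which proves optimality. For another $\sigma$, the duality gap is the sum of flows times reduced costs. In units of $\mu$, and with $s_j$ computed from $\sigma$, this is

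$$\sum_{j:\ \sigma_j\ne\sigma_j^*}4s_j|f_j|\le8\sum_{j>k}a_j\le2\cdot4^{-k}.$$

Multiplying by $\mu/W$ gives the claim. Q.E.D.

### 5.3. Nearly Optimal Prices at Every Scale

**Lemma 6.** *Let $\rho=2^{-k}$ with $0\le k<K$. A good gadget has feasible prices $U^+$ and $U^-$, each suboptimal for $\lambda$ by at most $2\rho^2\mu/W$, such that $h=(U^+-U^-)/2$ has the following properties.*

1. *We have $\|h\|_\infty\le\rho/2$, and $U^{\sigma^*}_i\ge1/2$ whenever $h_i\ne0$.*
2. *On the two main classes, $h$ takes opposite values of magnitude at least $\rho/4$.*

*Proof.* Take the two sign vectors that agree with $\sigma^*$ in coordinates $1,\dots,k$, differ in coordinate $k+1$, and equal $-1$ afterwards. Lemma 5 bounds their suboptimality.

In (11), the two vectors give the same values of all $u_j$, and of $v_j$ and $s_j$ for $j>k$. Moreover $v_{k+1}\ge0$. Their values of $v_k$ are therefore opposite, with magnitude $2s_{k+1}\in[a_k/2,a_k]$.

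Each further step of (11) doubles the magnitude of the difference. So for $j\le k$, the vector $h$ has magnitude $2^{k-j}|v_k|$ on the classes of $v_j$ and $s_j$, and it vanishes on all other classes. Its largest magnitude is $2^k|v_k|\in[\rho/4,\rho/2]$, attained on $v_0^\pm$. Q.E.D.

We also need an anti-concentration bound, which is proved in Appendix B.

**Lemma 7.** *Let $h\ne0$ and $\varsigma^2=L\,\mathrm{Var}(h^\top A(1))$. Then $\mathbb E|h^\top N(L)|\ge\frac14\min\{\varsigma,\ \varsigma^2/\|h\|_\infty\}$.*

### 5.4. Proof of Theorem 2

*The event.* Let $t_0=\lceil n\phi^2\rceil$ and $Z=\sum_{j\ge0}2^{-j/21}G(2^jt_0)$. Proposition 1, applied to the rewards $r/3$, gives $\mathbb E_\lambda[Z]\le Cn\phi$. The total weight $W$ is a Gamma variable with mean between $2JR'\phi^2$ and $n\phi^2$. By Lemma 4 and the inequalities of Markov and Chebyshev, the following hold together with probability at least $1-C/\Delta$:

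- at least half of the gadgets are good;
- $W$ is within a factor of two of its mean;
- $Z\le\Delta n\phi$.

Choose $\Delta$ so that $C/\Delta\le\eta$, and fix weights in this event. From now on, constants may depend on $\eta$. The number $J$ is of order $n/K^4$, and $W$ is of order $n\phi^2$. Hence $J\mu/W\le C/(K^2\phi)$, and each main class of a good gadget has arrival probability at least $c/J$.

Put $x=T/(n\phi^2)$. Choose $k$ with $8^k\le x<8^{k+1}$, so that $0\le k<K$, and let $\rho=2^{-k}$. For each good gadget $j$, take $U_j^\pm$ and $h_j$ from Lemma 6, and let $U_j^*$ be the optimal price from Lemma 5. Extend all of these by zero outside the gadget. Fix any policy, and let $F^*=\max_{t\le T}F(t)$.

*Small regret forces short queues.* The fluid regret is a sum of nonnegative terms $F_j(t)$, one for each gadget or isolated type. The reward of gadget $j$ by time $t$ is at most $U_j^{*\top}(N(t)-q(t))$. Hence $F_j(t)\ge\mathbb E[U_j^{*\top}q(t)]$. Property 1 of Lemma 6 now gives

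$$\sum_{j\text{ good}}\mathbb E|h_j^\top q(t)|\le\rho F^*\qquad\text{for all } t\le T. \tag{12}$$

*Short queues force a loss in every window.* Let $J\le L\le T$ and $Q=\lfloor T/L\rfloor$. Divide $(0,QL]$ into $Q$ windows of length $L$. The agents removed during a window $(t,t+L]$ form the vector

$$b=N((t,t+L])+q(t)-q(t+L).$$

Write $\bar U_j=(U_j^++U_j^-)/2$. By feasibility of both prices, the reward of gadget $j$ in this window is at most

$$\min\{U_j^{+\top}b,\ U_j^{-\top}b\}=\bar U_j^\top b-|h_j^\top b| . \tag{13}$$

Summed over the windows, the first term is at most $\bar U_j^\top N(QL)$. Its mean exceeds the fluid value of the gadget by at most $2QL\rho^2\mu/W$.

For the second term, property 2 of Lemma 6 gives $\mathrm{Var}(h_j^\top A(1))\ge c\rho^2/J$. Since $L\ge J$, Lemma 7 yields

$$\mathbb E|h_j^\top b|\ge c\rho\sqrt{L/J}-\mathbb E|h_j^\top q(t)|-\mathbb E|h_j^\top q(t+L)| .$$

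Sum (13) over the windows and the good gadgets, and apply (12). This gives

$$F^*\ge F(QL)\ge Q\rho\left(c_1\sqrt{JL}-\frac{C_1\rho L}{K^2\phi}\right)-2Q\rho F^*, \tag{14}$$

where $c_1$ and $C_1$ depend only on $\eta$. No step has required the policy to be nonanticipating.

*The window length.* Take $L=\lfloor c_2n\phi^2/\rho^2\rfloor$ with a small constant $c_2\le1$. Once $c_2$ is fixed, a large $C_\eta$ ensures $c_2/\rho^2\ge2$, and so $L\ge n\ge J$.

The first term in the parentheses of (14) is at least $c\sqrt{c_2}\,n\phi/(K^2\rho)$. The second is at most $C_1c_2\,n\phi/(K^2\rho)$. Fix $c_2$ so that the second is at most half of the first.

Since $T\ge n\phi^2/\rho^3\ge L/\rho$ and $1/\rho$ is an integer, we have $Q\rho\ge1$. Therefore (14) implies

$$F^*\ge\frac{c\,n\phi}{K^2\rho}\ge\frac{c\,n\phi\,x^{1/3}}{K^2}. \tag{15}$$

*Passing to hindsight regret.* The empirical distribution of $t+1$ arrivals is the average of its leave-one-out versions. By concavity of $V$, the ratio $G(t)/t$ is thus nonincreasing. If $2^jt_0\le t<2^{j+1}t_0$ and $t\le T$, it follows that $G(t)\le2G(2^jt_0)\le2x^{1/21}Z$. If $t\le t_0$, the Lipschitz bound gives $G(t)\le3\sqrt{nt}\le Cn\phi$.

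Combining these bounds with (2) and (15),

$$\mathrm{Reg}^\pi(\lambda,T)\ge n\phi\left(\frac{c\,x^{1/3}}{K^2}-Cx^{1/21}\right).$$

Because $1/3-1/21=2/7$, the second term is at most half of the first when $x\ge C_\eta K^7$ and $C_\eta$ is large. Finally, $n\phi\,x^{1/3}=(n^2\phi T)^{1/3}$. Q.E.D.

## 6. Conclusion

Almost every arrival vector has a positive general position gap, but with three-way matches the resulting constant regret can be superpolynomial for most of them. The guarantee that survives on every network is of order $n^{2/3}(\phi T)^{1/3}$. In the range of Corollary 1, it is optimal up to a factor $O(\log^2T)$, and it is attained without knowledge of the rates. Theorem 3 gives a quantitative justification of the gap assumption for two-way networks and for perturbed rewards.

Several questions remain. We do not know whether the logarithmic factor in Corollary 1 is necessary, or whether the exponent $n^{1/4}$ in Corollary 2 can be made linear. The best polynomial for two-way networks is also open. Finally, our lower bound uses general hypergraphs, and it would be useful to know whether it persists when the matches are the short cycles of a compatibility digraph, as in kidney exchange.

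## Appendix A: Additional Analysis of the General Position Gap

By Lemma 1, $\lambda$ almost surely avoids every hyperplane spanned by columns of $M$. We may therefore assume that every feasible basis is nondegenerate.

### A.1. The Smallest Basic Variable

**Lemma 8.** *On a three-way network with $\phi$-smooth $\lambda$, one can choose an optimal basis for each $\lambda$ whose smallest basic variable $\epsilon_0(\lambda)$ satisfies*

$$\mathbb P\{\epsilon_0(\lambda)<s,\ \lambda_{\min}\ge a\}\le30\,d\phi s/a\qquad\text{for all } s>0,\ a\in(0,1].$$

*Proof.* We may assume $s\le1/6$. Break ties by a small generic perturbation of $r$. Every dual-feasible basis of the perturbed problem is then dual-feasible for $r$. The perturbed problem has a unique solution $x(b)$, which is continuous, piecewise linear and positively homogeneous in $b$.

Fix a match $m$. If $x_m(b)>0$, then $x(b+yM_m)=x(b)+ye_m$ for small $|y|$. Hence $\sum_{i\in\mathcal A(m)}\partial x_m/\partial b_i=1$ almost everywhere on $\{x_m>0\}$. By homogeneity,

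$$\frac{\partial x_m(\lambda)}{\partial\theta_i}=\lambda_i\left(\frac{\partial x_m}{\partial b_i}(\lambda)-x_m(\lambda)\right).$$

So $\Phi(\theta)=\min\{x_m(\lambda),s\}$ satisfies, almost everywhere,

$$\sum_{i\in\mathcal A(m)}\frac{\partial_i\Phi}{\lambda_i}=\big(1-|\mathcal A(m)|\,x_m\big)\mathbf 1_{\{0<x_m<s\}}\ge\tfrac12\mathbf 1_{\{0<x_m<s\}} . \tag{16}$$

Let $\chi=\prod_{j\in\mathcal A(m)}\min\{1,\lambda_j/a\}$, and let $\omega_i=\chi/\lambda_i$ for $i\in\mathcal A(m)$. Then $0\le\omega_i\le1/a$. Since $|\partial_i\log\lambda_j|\le1$, we also have $|\partial_i\omega_i|\le4/a$. Applying Lemma 1 to $(a/s)\,\omega_i\Phi$ gives

$$\mathbb E_\lambda[\omega_i\,\partial_i\Phi]=\mathbb E_\lambda[\partial_i(\omega_i\Phi)]-\mathbb E_\lambda[\Phi\,\partial_i\omega_i]\le(\phi+4)s/a\le5\phi s/a .$$

Multiply (16) by $\chi$ and take expectations. This yields $\mathbb P\{0<x_m<s,\ \lambda_{\min}\ge a\}\le30\phi s/a$. A union bound over $m$ completes the proof. Q.E.D.

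The quantity $\epsilon_0$ is the primal form of the gap used by Kerimov et al. (2024, 2026). Lemma 8 shows that it is inverse-polynomial for most arrival vectors even on the networks of Corollary 2. Thus no regret bound for three-way networks that holds for every nondegenerate optimal basis can be polynomial in $n$ and $1/\epsilon_0$.

### A.2. Proof of Theorem 3(i)

In a two-way network, $d\le n^2$. Each connected component of a basis is either a tree with one singleton match, or a graph with exactly one cycle, which is odd. The entries of the inverse basis matrix therefore lie in $\{0,\pm\frac12,\pm1\}$. A change of $\lambda$ with Euclidean norm $s$ changes each basic variable by at most $\sqrt n\,s$. Hence $\epsilon(\lambda)\ge\epsilon_0(\lambda)/\sqrt n$, and Lemma 8 gives the probability bound.

For the regret bound, put $\kappa=30n^{5/2}\phi/a$. The regret is at most $T$, so the event $\{\epsilon<1/T\}$ contributes at most $\kappa$ to its mean. By Theorem 1(iii), each event $\{s\le\epsilon<2s\}$ with $s\ge1/T$ contributes at most $C\kappa\sqrt n\log^2T$. It takes $O(\log T)$ such events to cover $[1/T,1]$. Q.E.D.

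### A.3. Proof of Theorem 3(ii)

Since $\psi\ge1$, we may assume $s\le a/40$. Fix $\gamma>0$.

Condition on $\lambda$ and on all rewards except $r_m$. If $m$ lies outside an optimal basis, that basis is optimal and nondegenerate for the program without column $m$. Its price is then the unique dual solution of that program, so it does not depend on $r_m$. Hence $m$ is nonbasic with reduced cost at most $\gamma$ with probability at most $\psi\gamma$. Except with probability $d\psi\gamma$, all nonbasic reduced costs exceed $\gamma$.

Now fix $r$. Suppose that all nonbasic reduced costs exceed $\gamma$, that $\lambda_{\min}\ge a$, and that $\epsilon(\lambda)<s$. Then $\mathcal K(U^*)$ is the cone of the optimal basis, and $\lambda$ is within distance $s$ of one of its facets. So some row $h$ of the inverse basis matrix satisfies $0\le h^\top\lambda<s\|h\|_2$.

Scale $h$ so that $\|h\|_2=\gamma/\sqrt n$. Then $h^\top M_m\ge0$ for basic $m$, and $|h^\top M_m|\le\gamma$ for all $m$. Hence $U^*+h\in\mathcal D$. This gives $V(b)\le U^{*\top}b+\min\{0,h^\top b\}$, and so

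$$G(t)\ge\tfrac12\big(\mathbb E|h^\top N(t)|-t\,h^\top\lambda\big).$$

Take $t=\lceil a/(400s^2)\rceil$, so that $ta\ge4$. We have $\mathrm{Var}(h^\top A(1))\ge(a-s^2)\|h\|_2^2\ge a\|h\|_2^2/2$. Lemma 7 gives

$$\mathbb E|h^\top N(t)|\ge\frac{\sqrt{ta/2}}4\|h\|_2\ge\frac{a\|h\|_2}{114\,s},\qquad\text{while}\qquad t\,h^\top\lambda\le\frac{a\|h\|_2}{200\,s}.$$

Thus $G(t)\ge c\gamma a/(s\sqrt n)$. By Proposition 1 and Markov's inequality, this has probability at most $Cn^{3/2}\phi s/(\gamma a)$. Altogether,

$$\mathbb P\{\epsilon(\lambda)<s,\ \lambda_{\min}\ge a\}\le d\psi\gamma+\frac{Cn^{3/2}\phi s}{\gamma a}.$$

Optimizing over $\gamma$ completes the proof. Q.E.D.

## Appendix B: Proof of Lemma 7

Let $X=h^\top N(L)$, let $X'$ be an independent copy, and put $\widetilde X=X-X'$. Then $\widetilde X$ is a sum of $L$ independent centered variables, each bounded by $2\|h\|_\infty$. Hence

$$\mathbb E[\widetilde X^2]=2\varsigma^2,\qquad\mathbb E[\widetilde X^4]\le2\varsigma^2\big(6\varsigma^2+4\|h\|_\infty^2\big).$$

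We may assume $\varsigma>0$. Hölder's inequality gives $\mathbb E|\widetilde X|\ge\mathbb E[\widetilde X^2]^{3/2}/\mathbb E[\widetilde X^4]^{1/2}$. Therefore

$$\mathbb E|X|\ge\tfrac12\mathbb E|\widetilde X|\ge\frac{\varsigma^2}{\sqrt{6\varsigma^2+4\|h\|_\infty^2}}\ge\frac14\min\Big\{\varsigma,\ \frac{\varsigma^2}{\|h\|_\infty}\Big\}.$$

Q.E.D.
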